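# Active Learning with a Constant Fraction of Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stream-based active learning of a class of VC dimension $d$. An adaptive adversary corrupts the labels of a stream of length $n$ by a total amount $C$ that the learner does not know. The best previous guarantee is excess risk $O(\varepsilon+C/n)$, at the price of $\tilde O(C)$ additional labels. We remove the additional labels and determine the optimal error. Let $c=C/n$ and let $\nu$ be the best risk in the class. For any fixed $\beta>0$ and all $c\le 1/2-\beta$, our algorithm has excess risk $\varepsilon+(1+\beta)\frac{4c\nu}{1-2c}$. It uses $\tilde O(\theta d(1+\nu^2/\varepsilon^2))$ labels, where $\theta$ is the disagreement coefficient, and this bound depends on neither $C$ nor $n$. Even a learner that sees every label cannot improve on $\frac{4c\nu}{1-2c}$ or tolerate $c=1/2$. A second algorithm loses a constant factor in the corruption term and matches the best label complexity known without corruption, including its optimal leading term $O(d\nu^2/\varepsilon^2)$.

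## 1 Introduction

An active learner watches a stream of unlabeled examples and pays only for the labels it requests. Early labels tell it where later labels will be useful, which can reduce the cost exponentially. The same mechanism makes it fragile. If the annotators are unreliable for a short period, the learner may discard the best hypothesis and never again ask a question that would expose the mistake.

Chen, Du and Jamieson (2021) formalized this problem. Their algorithm does not know the total corruption $C$, reaches excess risk $O(\varepsilon+C/n)$, and requests $\tilde O(C)$ more labels than a disagreement-based learner needs on clean data. Suppose that one percent of the stream is corrupted. Then the label bound is linear in $n$, and the error bound is a constant even when the clean labels have no noise. They obtain the smaller error $\varepsilon+O(\nu C/n)$ only for benign corruptions, where no prefix of the stream is heavily corrupted. Two questions remain: must the number of labels grow with $C$, and can an active learner match the error of a passive one under arbitrary corruptions?

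In this paper we answer both. We start from the approach that Zhao, Zhou and Gu (2021) developed for corrupted linear contextual bandits. They sub-sample the data at geometrically spaced rates, so that each level sees a correspondingly small share of the corruption. They never eliminate a candidate, and they fall back along a cascade of confidence sets when an intersection is empty. Our algorithm has three corresponding parts:

1. a *multi-level sampling scheme* around each of a short list of centers;
2. a *growing list* of centers, to which a corrupted period can add useless entries but from which it can remove nothing;
3. a *cascade of confidence sets* indexed by suffixes of the stream.

We obtain the following results.

- For every $c=C/n$ bounded away from $1/2$, excess risk $\varepsilon+(1+\beta)\frac{4c\nu}{1-2c}$ is attainable with $\tilde O(\theta d(1+\nu^2/\varepsilon^2))$ labels (Theorem 6.1). For example, noiseless thresholds can be learned to error $\varepsilon$ from $\mathrm{polylog}(1/\varepsilon)$ labels when 49% of the rounds are corrupted.
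- The term $\frac{4c\nu}{1-2c}$ and the limit $1/2$ are optimal for all learners (Theorem 6.5).
- Given a bound on $\nu$, the coefficient $\theta$ can be removed from the leading term. The resulting label bound matches the corruption-free bound of Hanneke (2025) (Theorem 6.6).

**Notation.** The letters $A,A_0,A_1,\dots$ denote sufficiently large absolute constants. The notation $\tilde O$ hides polynomials in $1/\beta$ and in the logarithms of $d$, $1/\varepsilon$ and $1/\delta$. In our bounds it never hides a dependence on $n$ or $C$. We make the usual measurability assumptions.

## 2 Related Work

**Active Learning without Corruptions:** Disagreement-based algorithms use $\tilde O(\theta d(1+\nu^2/\varepsilon^2))$ labels (Dasgupta, Hsu and Monteleoni, 2007; Hanneke, 2014). Importance-weighted risk estimates were brought to this setting by Beygelzimer, Dasgupta and Langford (2009), who also proved an $\Omega(d\nu^2/\varepsilon^2)$ lower bound. Hanneke (2025) matched this leading term by isolating a small noisy region and sampling it separately. Section 8 uses his idea.

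**Active Learning with Corruptions:** The closest work is Chen, Du and Jamieson (2021), whose model we adopt. We know of no later improvement in that model. Balcan, Blum, Hanneke and Sharma (2022) study certified predictions from a poisoned pool. A pool can be revisited, so the timing of corruptions plays no role there.

**Bandits and Communication with Corruptions:** Sub-sampling as a defense against unknown corruption originates with Lykouris, Mirrokni and Paes Leme (2018). Zhao, Zhou and Gu (2021) made it work without elimination. Keeping every candidate, and extending the correct one in each undamaged block, is an idea from interactive coding (Braverman and Rao, 2011; Ghaffari and Haeupler, 2014). Our final selection rule is a form of Lepski's (1990) method.

## 3 Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. The clean distribution has marginal $\mu$ and regression function $\eta(x)=\mathbb P(y=1\mid x)$. Both are unknown.

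**Corrupted stream.** Round $t=1,\dots,n$ proceeds as follows.

> 1. Knowing the algorithm and the entire past, the adversary chooses $\eta_t:\mathcal X\to[0,1]$.
> 2. A point $x_t\sim\mu$ and a label $y_t\sim\mathrm{Bernoulli}(\eta_t(x_t))$ are drawn.
> 3. The learner sees $x_t$ and decides, possibly with a fresh coin, whether to request $y_t$.

After round $n$ the learner outputs a classifier $\hat h$.

**Corruption level.** Define
$$C=\sum_{t=1}^n\|\eta_t-\eta\|_\infty,\qquad C'=\sum_{t=1}^n\|\eta_t-\eta\|_{L_1(\mu)},\qquad c=\frac Cn,\qquad c'=\frac{C'}n .$$
The first measure is that of Chen, Du and Jamieson (2021). An adversary that takes over $k$ rounds, choosing each before it sees $x_t$, has $C\le k$. Always $C'\le C$. Both quantities may be random, and our bounds hold for their realized values.

**Excess risk.** Let $R(h)$ and $R_t(h)$ be the error probabilities of $h$ under $\eta$ and $\eta_t$. Let $h^*$ minimize $R$ over $\mathcal H$; we assume that the minimum is attained. Put $\nu=R(h^*)$, $\Delta(h)=R(h)-\nu$ and $\rho(h,h')=\mu(h\ne h')$. The triangle inequality gives
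$$\Delta(h)\ge\rho(h,h^*)-2\nu. \tag{3.1}$$
Since $R_t(h)-R_t(h')=\int(h-h')(1-2\eta_t)\,d\mu$,
$$\big|[R_t(h)-R_t(h')]-[R(h)-R(h')]\big|\le 2\min\big\{\|\eta_t-\eta\|_\infty\,\rho(h,h'),\ \|\eta_t-\eta\|_{L_1(\mu)}\big\}. \tag{3.2}$$

**Disagreement.** Let $\mathrm{DIS}(u)$ be the set of points at which some $h\in\mathcal H$ with $\rho(h,h^*)\le u$ differs from $h^*$. The disagreement coefficient is
$$\theta(r)=\max\Big\{1,\ \sup_{u\ge r}\mu(\mathrm{DIS}(u))/u\Big\}.$$
The star number $\mathfrak s$ is the supremum of all $k$ for which there are points $x_1,\dots,x_k$ and $h_0,\dots,h_k\in\mathcal H$ such that, on these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $x_i$.

## 4 Warm up: Noiseless Thresholds

This section is informal and is not used in the proofs.

Consider thresholds on $[0,1]$ with uniform $\mu$ and $\nu=0$. Bisection takes $L=\log_2(1/\varepsilon)$ steps. Give each step $n/L$ rounds, and let it vote over a few labels requested at random times. A step then feels only the *fraction* of its rounds that are corrupted, so the number of labels does not depend on $C$. However, an adversary with $c=1/L$ can reverse the first step, and bisection never recovers.

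Now cut the stream into many more than $L$ blocks and keep a list of thresholds. In each block, sample around every list entry at every scale, and append the threshold that fits this block best. If the block's corruption fraction is bounded away from $1/2$, the distance from the list to $h^*$ halves. Otherwise the new entry may be useless, but the distance does not grow. So any $L$ good blocks suffice, wherever they occur.

It remains to choose the output. Comparisons near $h^*$ are accurate only after the list has come close to $h^*$, so we must use a suffix of the stream. The adversary can delay that moment, but only by corrupting at more than its average rate. The suffix is therefore about as clean as the whole stream, or cleaner. This observation gives the sharp constant.

## 5 Algorithm for Unknown Corruption Level

The inputs are $n$, a label budget $m$, an unlabeled sample size $M\ge2$, and $\gamma,\delta\in(0,1/2]$. Set
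$$L=\lceil\log_2M\rceil,\quad B=\Big\lceil\frac{3(L+3)}\gamma\Big\rceil,\quad N=\Big\lfloor\frac n{B+2}\Big\rfloor,\quad \bar b=\Big\lfloor\Big(1-\frac\gamma3\Big)B\Big\rfloor+1,$$
$$\Lambda=d\log(2M+1)+\log(B/\delta),\qquad \alpha=A_0\Lambda/M,\qquad K=880/\gamma^2 .$$
We assume throughout that $n\ge(B+2)(M+B+2)$. Then $N\ge M$ and $n\le(B+3)N$.

> **Algorithm 1: Multi-level list ERM**
>
> 1. Divide the stream into blocks $-1,0,1,\dots,B$ of $N$ rounds each, and ignore the remainder. Request no labels in blocks $-1$ and $0$.
> 2. Let $\hat\rho$ be the empirical distance on the first $M$ points of block $-1$. Let $\mathcal H_0\subseteq\mathcal H$ contain one hypothesis for each labeling of these points by $\mathcal H$.
> 3. Let $\hat\mu$ be the empirical measure of the first $M$ points of block $0$. Let $G_1$ consist of one arbitrary element of $\mathcal H_0$.
> 4. For $b=1,\dots,B$:
>    - In each round $t$ of block $b$, request $y_t$ with probability $q_b(x_t)$ from (5.1), unless $m$ labels have been used.
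>    - Set $G_{b+1}=G_b\cup\{f_{[b,b]}\}$, with $f_I$ from (5.2).
> 5. For $s=1,\dots,\bar b$, set $h_s=f_{[s,B]}$ and form $\mathcal C_s$ by (5.3).
> 6. Output $\hat h=h_{\hat s}$, where $\hat s$ is the largest $s\le\bar b$ with $h_s\in\mathcal C_1\cap\dots\cap\mathcal C_s$.

**Multi-level sampling scheme.** For $g\in\mathcal H_0$ and $\ell\in\{0,\dots,L\}$, let
$$D(g,\ell)=\{x:\ h(x)\ne g(x)\text{ for some }h\in\mathcal H_0\text{ with }\hat\rho(h,g)\le2^{-\ell}\}.$$
Each center and level receives an equal share of the budget:
$$p(g,\ell)=\min\Big\{1,\frac{m}{8nB(L+1)\,(\hat\mu(D(g,\ell))+\alpha)}\Big\},\qquad q_b(x)=\max_{g\in G_b,\ \ell}\ p(g,\ell)\,\mathbf 1\{x\in D(g,\ell)\}. \tag{5.1}$$
Because the list only grows, $q_1\le q_2\le\dots\le q_B$.

**Weighted estimator.** For an interval $I$ of blocks, let $b(t)$ denote the block of round $t$ and define
$$\hat R_I(h)=\frac1{N|I|}\sum_{t:\ b(t)\in I,\ y_t\text{ requested}}\frac{\mathbf 1\{h(x_t)\ne y_t\}}{q_{b(t)}(x_t)},\qquad f_I\in\arg\min_{h\in\mathcal H_0}\hat R_I(h). \tag{5.2}$$
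We write $R_I$ for the average of $R_t$ over the rounds of $I$.

**Cascade of confidence sets.** A long suffix is hard to corrupt, while a short suffix was sampled with a better list. We accept a short suffix only if it agrees with all longer ones up to their resolution:
$$\mathcal C_s=\{h\in\mathcal H_0:\hat\rho(h,h_s)\le20\,\hat e_s/K\},\qquad \hat e_s=\min_{g\in G_s}\hat\rho(h_s,g). \tag{5.3}$$

## 6 Main Results

**Theorem 6.1.** *Let $\varepsilon\in(0,1]$, $\beta\in(0,1/2)$ and $\gamma=\beta^2/4$. Suppose that*
$$M\ge A\beta^{-12}\Lambda\,\frac{\nu+\varepsilon}{\varepsilon^2},\qquad m\ge A\beta^{-16}L^3\Lambda\,\theta(\nu+\varepsilon)\Big(1+\frac\nu\varepsilon\Big)^2 .$$
*Algorithm 1 requests at most $m$ labels. With probability at least $1-\delta$, its output $\hat h\in\mathcal H$ satisfies both of the following.*

*(a) If $c\le1/2-\beta$, then $\displaystyle \Delta(\hat h)\le\varepsilon+(1+\beta)\frac{4c\nu}{1-2c}$.*

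*(b) For every $c$, $\Delta(\hat h)\le\varepsilon+48c'/\beta^2$.*

**Remark 6.2.** Thus $\tilde O(\theta(\nu+\varepsilon)\,d\,(1+\nu^2/\varepsilon^2))$ labels suffice on any stream longer than $\tilde O(d(\nu+\varepsilon)/\varepsilon^2)$, which is the passive sample complexity up to logarithms. Compared with Chen, Du and Jamieson (2021), the additive $\tilde O(C)$ labels disappear, and the error $O(c)$ falls to $O(c\nu)$. The algorithm is given only the budgets $m$ and $M$, and is not told $C$, $\nu$ or $\theta$.

**Remark 6.3.** Part (b) covers a stronger adversary, one that inspects $x_t$ and its clean label and flips at most $k$ labels in total. Let $\eta_t(x)$ be the conditional probability that the reported label is $1$, given the past and $x_t=x$. Then $\|\eta_t-\eta\|_{L_1(\mu)}$ is at most the conditional probability of a flip. By Lemma C.3, $C'\le2k+2\log(1/\delta)$ with probability $1-\delta$. The learner's coin does need to stay hidden. An adversary that acts after seeing the request can replace the first $k$ requested labels by noise.

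**Remark 6.4.** If $n$ is unknown, run one copy of the algorithm for each admissible horizon $\lceil(1+\gamma)^j\rceil$ and report the last copy that has finished. This multiplies $c$ by at most $1+\gamma$. It multiplies the number of labels by $O(\gamma^{-1}\log(Bn))$, since copies with horizon above $(B+3)n$ have not yet requested any.

The corruption terms in Theorem 6.1 are necessary, and the one in part (a) is sharp up to the factor $1+\beta$.

**Theorem 6.5.** *Suppose that two members of $\mathcal H$ agree at some point and disagree at another. Fix $n$ and any learner, which may be improper and may request every label. In each case below there are a distribution and an adversary for which the stated event has probability at least $1/2$.*

*(a) For $c<1/2$ and $\nu\le1/2-c$: $\Delta(\hat h)\ge\frac{4c\nu}{1-2c}$.*

*(b) For $c=1/2$, $\nu=0$ and any $c'\in(0,1/2]$: $\Delta(\hat h)\ge2c'$.*

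Our last result removes $\theta$ and the extra logarithmic factors from the leading term of the label bound.

**Theorem 6.6.** *Let $\beta\in(0,1/2)$, and suppose that the learner is given $v\le1$ with $v\ge\max\{\nu,\varepsilon\}$. There is $n_0=\tilde O(dv/\varepsilon^2)$ such that for all $n\ge n_0$ the following holds with probability at least $1-\delta$. Algorithm 2 of Section 8 requests at most*
$$A\,\frac{v^2}{\varepsilon^2}\Big(d+\log\frac1\delta\Big)+\tilde O\Big(d\min\Big\{\mathfrak s,\frac1\varepsilon\Big\}\Big)$$
*labels, and if $c\le1/2-\beta$ its output satisfies $\Delta(\hat h)\le\varepsilon+A\frac{cv}{1-2c}$.*

**Remark 6.7.** Hanneke (2025) proved a label bound of this form for $C=0$. Its leading term is optimal even then.

## 7 Proof Outline

Say that $\mathrm{Grow}(u,r)$ holds if every $h\in\mathcal H$ with $\rho(h,h^*)>r$ has $\Delta(h)>u\,\rho(h,h^*)$. By (3.1), it holds whenever $u<1$ and $r\ge2\nu/(1-u)$. Theorem 6.1 is a special case of the next proposition, which applies to any noise condition that can be written in this form.

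**Proposition 7.1.** *With probability at least $1-\delta$, the following holds simultaneously for all $\xi\in(0,1]$ and $r>0$ such that*
$$M\ge\frac{A\Lambda}{\gamma^4\xi^2r},\qquad m\ge\frac{AL^3\Lambda\,\theta(r)}{\gamma^6\xi^2}. \tag{7.1}$$

*(a) If $\mathrm{Grow}(2(1+\gamma)c+\xi,\ r)$ holds, then $\Delta(\hat h)\le(2(1+2\gamma)c+\xi)\,r$.*

*(b) If $\mathrm{Grow}(2(1+\gamma)c'/r+\xi,\ r)$ holds, then $\Delta(\hat h)\le\xi r+10c'/\gamma$.*

We may assume $m\ge2\log(4/\delta)$, since otherwise (7.1) never holds. We analyze the algorithm without its cap on the number of labels. By (E4) below, the cap changes nothing on the event that we use. The four lemmas of this section are proved in Appendix B.

**Lemma 7.2.** *With probability at least $1-\delta$, all of the following hold. Call this event $\mathcal E$.*

- *(E1) $\rho\le2\hat\rho+\alpha$ and $\hat\rho\le2\rho+\alpha$ on $\mathcal H\times\mathcal H$.*
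- *(E2) $\mu(D)\le2\hat\mu(D)+\alpha$ and $\hat\mu(D)\le2\mu(D)+\alpha$ for every $D=D(g,\ell)$.*
- *(E3) For every interval $I$ starting at block $s$ and all distinct $h,h'\in\mathcal H_0$, with $\underline q=\min\{q_s(x):h(x)\ne h'(x)\}$,*
$$\big|[\hat R_I(h)-\hat R_I(h')]-[R_I(h)-R_I(h')]\big|\le A_0\Big(\sqrt{\frac{\rho(h,h')\Lambda}{N\underline q}}+\frac\Lambda{N\underline q}\Big).$$
- *(E4) At most $m$ labels are requested.*

From now on we work on $\mathcal E$, and the argument is deterministic. Fix $\xi$ and $r$ satisfying (7.1). Put
$$\zeta=\frac\xi{2K},\qquad e_b=\min_{g\in G_b}\rho(g,h^*).$$
The sequence $e_b$ is non-increasing, and (7.1) gives $2^{-L}\le\alpha\le\zeta r$.

The next lemma shows that accuracy is governed by the best center, whatever else the list contains.

**Lemma 7.3.** *If $w\ge\max\{r,e_s,\rho(h,h^*),\rho(h',h^*)\}$, then the left side of (E3) is at most $\zeta w$.*

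We treat both parts of the proposition together. Put $a_t=2\|\eta_t-\eta\|_\infty$ in part (a) and $a_t=2\|\eta_t-\eta\|_{L_1(\mu)}/r$ in part (b). Let $a_I$ be the average of $a_t$ over the rounds of $I$, and let
$$a=\frac{1+\gamma}n\sum_{t=1}^na_t .$$
In both parts the hypothesis is $\mathrm{Grow}(a+\xi,r)$. Call $I$ *good* if $a_I\le a$.

**Lemma 7.4.** *If $I$ is good and starts at block $s$, then $\rho(f_I,h^*)\le\max\{r,e_s/K\}$. If moreover $e_s\le Kr$, then $\Delta(f_I)\le ar+2\zeta\max\{r,e_s\}$.*

The last lemma makes precise the observation that delaying the list is expensive for the adversary.

**Lemma 7.5.** *There is a first block $b^*$ with $e_{b^*}\le r$, and $b^*\le\bar b$. The suffix $[s,B]$ is good for every $s\le b^*$. For every $s\le\bar b$, it contains at least $\gamma n/4$ rounds.*

*Proof of Proposition 7.1.* Let $s_1\le b^*$ be the first block with $e_{s_1}\le Kr$. We first show that $\hat s\ge s_1$.

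Take $j<s_1$, so that $\alpha\le r<e_j/K$. By Lemmas 7.4 and 7.5, $\rho(h_j,h^*)\le e_j/K$ and $\rho(h_{s_1},h^*)\le r$. By (E1) and the triangle inequality,
$$\hat e_j\ge\frac{e_j-e_j/K-\alpha}2\ge\frac{e_j}4,\qquad \hat\rho(h_{s_1},h_j)\le2\Big(r+\frac{e_j}K\Big)+\alpha\le\frac{5e_j}K\le\frac{20\hat e_j}K .$$
So $h_{s_1}\in\mathcal C_j$ for every $j\le s_1$, and $\hat s\ge s_1$.

*Case 1: $\hat s\le b^*$.* The suffix $[\hat s,B]$ is good and $e_{\hat s}\le Kr$. Lemma 7.4 gives $\Delta(\hat h)\le ar+2\zeta Kr=(a+\xi)r$. This implies both claims.

*Case 2: $\hat s>b^*$.* Let $f=h_{b^*}$. Lemmas 7.4 and 7.5 give $\rho(f,h^*)\le r$ and $\Delta(f)\le ar+2\zeta r$. Some center in $G_{b^*}$ is within distance $2r$ of $f$, so $\hat e_{b^*}\le5r$. Since $\hat h\in\mathcal C_{b^*}$,
$$\rho(\hat h,f)\le\frac{200r}K+\alpha\le\frac{220r}K=\frac{\gamma^2r}4 .$$
In particular, $\rho(\hat h,h^*)\le2r$.

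Let $I=[\hat s,B]$. As $\hat h$ minimizes $\hat R_I$, Lemma 7.3 with $w=2r$ gives $R_I(\hat h)-R_I(f)\le2\zeta r$. The interval $I$ has at least $\gamma n/4$ rounds, so (3.2) yields
$$R(\hat h)-R(f)\le2\zeta r+\min\Big\{\frac{8c}\gamma\cdot\frac{\gamma^2r}4,\ \frac{8c'}\gamma\Big\}.$$
Therefore $\Delta(\hat h)\le ar+\xi r+\min\{2\gamma cr,\ 8c'/\gamma\}$. In part (a) we have $a=2(1+\gamma)c$. In part (b) we have $ar=2(1+\gamma)c'\le2c'/\gamma$. Both claims follow. ∎

## 8 Reaching the Optimal Leading Term

Algorithm 1 samples the whole disagreement region at full precision. Following Hanneke (2025), we now reserve full precision for a region $W$ of mass $O(v)$. We first obtain a classifier $g$ with risk $O(v)$. We then build $W$, scale by scale, from sets on which $g$ often errs. Each scale receives a number of rounds proportional to its size, so the adversary can spoil only scales of order $cv$ and below.

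Set $\lambda=0.96$ and $r_k=9v\lambda^k$, and let $\bar k$ be the first $k$ with $r_k<\varepsilon/10$. Put
$$n'=\lfloor n/4\rfloor,\qquad N_k=\lfloor\lambda^kn'/25\rfloor,\qquad \Gamma=d+\log(1/\delta),\qquad \Lambda'=d\log(M'+1)+\log(\bar k/\delta),$$
where $M'=\tilde O(dv/\varepsilon^2)$ is fixed in Appendix A.3.

> **Algorithm 2: Multi-level region isolation**
>
> 1. On the whole stream, with separate coins, run Algorithm 1 tuned by Theorem 6.1 for accuracy $v$. Call its output $\bar g$. Steps 2–5 run alongside it on four consecutive segments of $n'$ rounds.
> 2. Run another copy for accuracy $v$ and $\beta=1/4$. Call its output $g$, and write $E_h=\{x:h(x)\ne g(x)\}$.
> 3. Take $M'$ unlabeled points. Let $\hat\mu$ be their empirical measure, and let $\mathcal H_0$ contain one hypothesis for each of their labelings.
> 4. Set $W_0=\emptyset$. For $k=0,\dots,\bar k-1$, use the next $N_k$ rounds as follows.
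>    - Let $U_k=\{h\in\mathcal H_0:\hat\mu(E_h\setminus W_k)\le r_k\}$ and $D_k=\bigcup_{h\in U_k}(E_h\setminus W_k)$.
>    - Request labels in $D_k$ with probability $p_k=A_1\Lambda'/(N_kr_k)$. Let $\hat\pi_k(S)$ be the number of requested examples in $S$ on which $g$ errs, divided by $p_kN_k$.
>    - Let $V_k=\{h\in U_k:\hat\pi_k(E_h\setminus W_k)\ge r_k/5\}$, and start from $W=W_k$.
>    - While $\hat\mu(W)\le30v$ and some $h\in V_k$ has $\hat\mu(E_h\setminus W)>r_{k+1}$, add $E_h$ to $W$. Call the result $W_{k+1}$.
> 5. Request labels in $W_{\bar k}$ with probability $p=A_2v\Gamma/(n'\varepsilon^2)$. Let $\mathcal F$ consist of the classifiers that equal some $h\in\mathcal H_0$ on some $W_j$, $j\le\bar k$, and equal $g$ elsewhere. Let $\hat f\in\mathcal F$ make the fewest errors on these labels.
> 6. Output $\hat f$ if $\hat\mu(g\ne\bar g)\le13v$. Otherwise output $\bar g$.

## 9 Conclusion and Future Work

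An active learner can tolerate any corruption fraction bounded away from one half, with a label bound that does not depend on the corruption. Its corruption error is within a factor $1+\beta$ of what is possible with all labels.

Our algorithms are not computationally efficient, and we have not optimized the powers of $1/\beta$ or of the logarithms. We do not know whether one algorithm can have both the sharp constant of Theorem 6.1 and the label bound of Theorem 6.6.

## Appendix A: Proofs of Results in Section 6

### A.1 Proof of Theorem 6.1

(a) Take
$$\xi=\frac{\gamma\varepsilon}{\nu+\varepsilon},\qquad u=2(1+\gamma)c+\xi,\qquad r=\frac{2\nu}{1-u}+\frac\varepsilon2 .$$
Since $u\le2c+2\gamma$ and $1-2c\ge2\beta$,
$$1-u\ge(1-2c)(1-\beta/4)\ge\beta .$$
So $\mathrm{Grow}(u,r)$ holds by (3.1). Also $r\ge(\nu+\varepsilon)/2$, which gives $\theta(r)\le2\theta(\nu+\varepsilon)$. Hence the assumptions on $m$ and $M$ imply (7.1).

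We have $2(1+2\gamma)c+\xi\le1-2\beta+3\gamma\le1$. Proposition 7.1(a) then gives
$$\Delta(\hat h)\le\frac{1+2\gamma}{1-\beta/4}\cdot\frac{4c\nu}{1-2c}+\frac{2\xi\nu}\beta+\frac\varepsilon2 .$$
The first factor is at most $1+\beta$, and $2\xi\nu/\beta\le\beta\varepsilon/2$. This proves (a).

(b) Take $\xi=\varepsilon/(4(\nu+\varepsilon))$ and $r=4\nu+12c'+\varepsilon$. Again (7.1) holds. We have $2(1+\gamma)c'/r+\xi\le1/2$ and $r\ge4\nu$, so the growth condition holds. Proposition 7.1(b) gives
$$\Delta(\hat h)\le\varepsilon+3c'+10c'/\gamma\le\varepsilon+48c'/\beta^2. \qquad ∎$$

### A.2 Proof of Theorem 6.5

Let the two hypotheses agree at $x_0$ and disagree at $x_1$. Put mass $w$ on $x_1$ and the rest on $x_0$, where the label is always their common value. Consider the two clean distributions with $\eta(x_1)=1/2\pm c$. In both, the adversary sets $\eta_t(x_1)=1/2$ in every round.

The observations have the same law in the two cases. So in one of them, $\hat h(x_1)$ is the less likely label with probability at least $1/2$. The excess risk is then at least $2cw$. The optimal risk is $w(1/2-c)$, and $c'=cw$. Take $w=2\nu/(1-2c)$ for (a) and $w=2c'$ for (b). ∎

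### A.3 Proof of Theorem 6.6

We use a constant number of events, each of probability at least $1-\delta$, and rescale $\delta$ at the end.

**Step 1: the two preliminary runs.** By Theorem 6.1 and Lemma C.5, they need $\tilde O(d/v)$ rounds and $\tilde O(d\min\{\mathfrak s,1/v\})$ labels. If $c\le1/2-\beta$, then $\Delta(\bar g)\le v+6c\nu/(1-2c)$. The first segment has corruption fraction at most $5c$. So if in addition $c\le1/100$, then
$$R(g)\le3v,\qquad R(\bar g)\le3v. \tag{A.1}$$

**Step 2: unlabeled estimates.** Each addition to $W$ raises $\hat\mu(W)$ by more than $0.096\varepsilon$ and by at most $9v$. So $\hat\mu(W)\le39v$ always, and there are at most $J=\lceil500v/\varepsilon\rceil$ additions.

Consider all sets of the forms
$$\{h\ne h'\},\qquad W,\qquad E_h\setminus W,\qquad (E_h\cap W')\setminus W,$$
where $h,h'\in\mathcal H$ and $W,W'$ are unions of at most $J$ sets $E_f$ with $f\in\mathcal H$. Given $g$, this family has at most $4(2M'+1)^{d(2J+1)}$ traces on $2M'$ points. By Lemma C.1 we can choose $M'=\tilde O(dv/\varepsilon^2)$ so that every such set $S$ satisfies
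$$\mu(S)\le2\hat\mu(S)+\alpha',\qquad \hat\mu(S)\le2\mu(S)+\alpha',\qquad\text{where }\alpha'=\varepsilon/2000. \tag{A.2}$$
Note that $\alpha'\le r_k/100$ for all $k\le\bar k$. It follows that $\mu(W_{\bar k})\le80v$, and that $\mu(E_h\setminus W_k)\le3r_k$ for $h\in U_k$. The representative $h^\circ\in\mathcal H_0$ of $h^*$ has $\rho(h^\circ,h^*)\le\alpha'$.

For a suitable $n_0=\tilde O(dv/\varepsilon^2)$ and all $n\ge n_0$, we have $M'\le n'$, $N_k\ge\lambda^kn/250$ and $p_k,p\le1$. Also $\sum_kN_k\le n'$, so the algorithm is well defined.

**Step 3: number of labels.** Among the finitely many sets $E_h\setminus W_k$ that form $D_k$, take a minimal subfamily with the same union. Each of its members contains a point that lies in no other member. These points form a star with center $g$, so there are at most $\mathfrak s$ members. Hence $\mu(D_k)\le\min\{3\mathfrak sr_k,1\}$.

The conditional request probabilities at scale $k$ therefore sum to at most $A_1\Lambda'\min\{3\mathfrak s,10/\varepsilon\}$. In the last segment they sum to at most $80A_2v^2\Gamma/\varepsilon^2$. Since $\bar k=O(\log(2/\varepsilon))$, Lemma C.3 gives the label bound.

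**Step 4: a good classifier in $\mathcal F$.** In Steps 4 and 5, assume $c\le\min\{1/100,1/2-\beta\}$. Let $\pi(S)$ be the clean probability that $x\in S$ and $y\ne g(x)$.

Fix $h\in U_k$ and $S=E_h\setminus W_k$. Apply Lemma C.2 conditionally on the rounds before scale $k$, with a union bound over $h$ and $k$. For $A_1$ large, $\hat\pi_k(S)$ is within $r_k/200$ of the average of the corrupted probabilities of the same event. That average differs from $\pi(S)$ by at most $\mu(S)C/N_k\le6750cv$.

Let $k^*\le\bar k$ be the first $k$ with $r_k<\max\{A_3cv,\varepsilon/10\}$, where $A_3=200\cdot6750$. Then
$$|\hat\pi_k(S)-\pi(S)|\le r_k/100\qquad\text{for }k<k^*. \tag{A.3}$$

We claim that the condition $\hat\mu(W)\le30v$ never stops the loop at a scale $k<k^*$. Suppose that $E_h$ is added to $W$. Write $S=E_h\setminus W_k$ and $P=E_h\setminus W$. Then $\hat\mu(S\setminus P)<0.04r_k$, so $\mu(S\setminus P)\le0.09r_k$ by (A.2). By (A.3), $\pi(S)\ge0.19r_k$. Thus
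$$\pi(P)\ge r_k/10\ge\hat\mu(P)/10 .$$
The added pieces $P$ are disjoint. So $\hat\mu(W)\le10\pi(W)\le10R(g)\le30v$, which proves the claim.

Now put $S_j=E_{h^\circ}\setminus W_j$. Let $\phi_j\in\mathcal F$ equal $h^\circ$ on $W_j$ and $g$ elsewhere. Then
$$R(\phi_j)-R(h^\circ)=2\pi(S_j)-\mu(S_j).$$
If this is non-positive for some $j<k^*$, put $\phi=\phi_j$.

Otherwise we show by induction that $\hat\mu(S_k)\le r_k$ for all $k\le k^*$. For $k=0$, (A.1) gives $\mu(S_0)\le4v+\alpha'$, so $\hat\mu(S_0)\le9v$. Assume the bound at some $k<k^*$. If $\hat\mu(S_k)\le r_{k+1}$, there is nothing to prove. If not, then $\mu(S_k)\ge0.475r_k$ by (A.2), and so $\pi(S_k)>0.23r_k$. By (A.3), $h^\circ\in V_k$. By the claim, the loop then ends with $\hat\mu(S_{k+1})\le r_{k+1}$. This completes the induction. We put $\phi=\phi_{k^*}$, for which $R(\phi)-R(h^\circ)\le\mu(S_{k^*})\le3r_{k^*}$.

In either case,
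$$\Delta(\phi)\le\alpha'+3r_{k^*}\le\varepsilon/2+3A_3cv. \tag{A.4}$$

**Step 5: the last segment.** Write $W=W_{\bar k}$. All members of $\mathcal F$ agree outside $W$. If $\mu(W)\le\varepsilon/2$, this already gives $R(\hat f)\le R(\phi)+\varepsilon/2$. So assume $\mu(W)>\varepsilon/2$.

Realize the labels as $y_t=\mathbf 1\{\omega_t\le\eta_t(x_t)\}$ with fresh uniform variables $\omega_t$, and put $y_t^\circ=\mathbf 1\{\omega_t\le\eta(x_t)\}$. Let $Q$ be the number of requests made in line 5. Let $F$ be the number of these with $y_t\ne y^\circ_t$. By Lemma C.3, for $A_2$ large,
$$Q\ge n'p\,\mu(W)/4,\qquad F\le2p\,\mu(W)\,C+\log(1/\delta).$$

Given the earlier segments and $Q$, the requested pairs $(x_t,y_t^\circ)$ are i.i.d. from the clean distribution conditioned on $W$. The sets $W_j$ are nested, so $\mathcal F$ has at most $i+1$ times as many traces as $\mathcal H$ on any $i$ points. Its VC dimension is therefore $O(d)$. Lemma C.4 and the choice of $\hat f$ give
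$$R(\hat f)-R(\phi)\le\mu(W)\Big(O\big(\sqrt{\Gamma/Q}\big)+\frac{2F}Q\Big)=O\Big(\sqrt{\frac{\Gamma\mu(W)}{n'p}}+\frac F{n'p}\Big)=O\Big(\frac\varepsilon{\sqrt{A_2}}+cv\Big).$$
With (A.4) and $A_2$ large, $\Delta(\hat f)\le\varepsilon+O(cv)$.

**Step 6: the output.** Let $c\le1/2-\beta$. If $c\le1/100$, then $\rho(g,\bar g)\le6v$ by (A.1). By (A.2) the test in line 6 passes, and the output is $\hat f$.

Suppose instead that $c>1/100$. The output is either $\bar g$, or a classifier within distance $80v+27v$ of $\bar g$. Its excess risk is at most $108v+6c\nu/(1-2c)$, which is $O(cv/(1-2c))$ because $c>1/100$. ∎

## Appendix B: Proofs of Technical Lemmas in Section 7

### B.1 Proof of Lemma 7.2

We allow failure probability $\delta/4$ for each item.

For (E1), apply Lemma C.1 to the sets $\{h\ne h'\}$, which have at most $(2M+1)^{2d}$ traces on $2M$ points.

For (E2), condition on block $-1$. Sauer's lemma gives $|\mathcal H_0|\le(M+1)^d$. Apply Lemma C.1 to the at most $|\mathcal H_0|(L+1)$ sets $D(g,\ell)$.

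For (E3), condition on all rounds before block $s$, which fixes $\mathcal H_0$ and $\underline q$. We have $\underline q>0$, since $D(g,0)$ contains every point at which two members of $\mathcal H_0$ differ. Let $Y_t$ be the contribution of round $t$ to $N|I|(\hat R_I(h)-\hat R_I(h'))$. Because $q_b\ge q_s$ for $b\ge s$, we have $|Y_t|\le1/\underline q$. Given the past and $\eta_t$, the mean of $Y_t$ is $R_t(h)-R_t(h')$, and its second moment is at most $\rho(h,h')/\underline q$. Apply Lemma C.2 with a union bound over at most $B^2|\mathcal H_0|^2$ choices, and use $|I|\ge1$.

For (E4), note that (E2) is decided before block $1$. When it holds, each round has conditional request probability at most
$$\sum_{g\in G_b}\sum_{\ell=0}^Lp(g,\ell)\,\mu(D(g,\ell))\le\frac m{4n}.$$
By Lemma C.3, at most $m/2+\log(4/\delta)\le m$ labels are requested. ∎

### B.2 Proof of Lemma 7.3

Let $g\in G_s$ attain $e_s$. By (E1), both $\hat\rho(h,g)$ and $\hat\rho(h',g)$ are at most $\min\{1,5w\}$. Let $\ell\le L$ be the largest level with $2^{-\ell}\ge\min\{1,5w\}$. Since $2^{-L}\le w$, we have $2^{-\ell}\le10w$. Wherever $h$ and $h'$ differ, one of them differs from $g$. Hence $\underline q\ge p(g,\ell)$.

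If $\hat\rho(f,g)\le2^{-\ell}$, then $\rho(f,h^*)\le22w$ by (E1). So $D(g,\ell)\subseteq\mathrm{DIS}(22w)$, and (E2) gives $\hat\mu(D(g,\ell))+\alpha\le46\,\theta(r)w$. Using $N\ge M$, $n\le(B+3)N$ and (7.1),
$$\frac\Lambda{N\underline q}\le w\max\Big\{\frac\Lambda{Mr},\ \frac{368\,B(B+3)(L+1)\,\theta(r)\Lambda}m\Big\}=O\Big(\frac{\gamma^4\xi^2w}A\Big).$$
Substitute this and $\rho(h,h')\le2w$ into (E3). For $A$ large, the result is at most $\gamma^2\xi w/1760=\zeta w$. ∎

### B.3 Proof of Lemma 7.4

Let $h^\circ\in\mathcal H_0$ represent $h^*$. By (E1), $\rho(h^\circ,h^*)\le\alpha\le\zeta r$. Put $z=\rho(f_I,h^*)$ and $w=\max\{r,e_s,z\}$.

Since $\hat R_I(f_I)\le\hat R_I(h^\circ)$, Lemma 7.3 gives $R_I(f_I)-R_I(h^*)\le\zeta w+\alpha\le2\zeta w$. By (3.2) and $a_I\le a$,
$$\Delta(f_I)\le a\max\{z,r\}+2\zeta w. \tag{B.1}$$

Suppose $z>r$. Then $\mathrm{Grow}(a+\xi,r)$ and (B.1) give $\xi z<2\zeta w$, that is, $z<w/K$. This forces $w=e_s$, and proves the first claim. If $e_s\le Kr$, the first claim gives $z\le r$, and (B.1) gives the second. ∎

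### B.4 Proof of Lemma 7.5

Let $b^*$ be the first $b\le B$ with $e_b\le r$, or $B+1$ if there is none. By Lemma 7.4, a good block $b$ has $e_{b+1}\le\max\{r,e_b/2\}$. Since $e_1\le1$ and $2^{-L}\le r$, at most $L$ blocks before $b^*$ are good.

Next use $n\le(B+3)N$, $1/(1+\gamma)\le1-2\gamma/3$ and $L+3\le\gamma B/3$. They give
$$\sum_{b=1}^Ba_{[b,b]}\le\frac{B+3}{1+\gamma}\,a\le\Big(\Big(1-\frac\gamma3\Big)B-L\Big)a. \tag{B.2}$$
So at most $(1-\gamma/3)B-L$ blocks fail to be good; if $a=0$, none fails. Hence $b^*-1\le(1-\gamma/3)B$, and $b^*\le\bar b\le B$.

Let $s\le b^*$. At least $s-1-L$ of the earlier blocks are not good, and each of them contributes more than $a$ to (B.2). Therefore
$$\sum_{b=s}^Ba_{[b,b]}\le(B-L)a-(s-1-L)a=(B-s+1)a ,$$
so $[s,B]$ is good.

Finally, for $s\le\bar b$ the suffix has at least $\gamma B/3$ blocks. Since $B\ge9$, it has at least $\gamma BN/3\ge\gamma n/4$ rounds. ∎

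## Appendix C: Auxiliary Lemmas

**Lemma C.1** (Relative deviations; from Theorem 5.1 of Boucheron, Bousquet and Lugosi, 2005). *Let a family of sets have at most $\Pi$ traces on any $2M$ points, and let $\hat\mu$ be the empirical measure of $M$ independent draws from $\mu$. Put $\tau=4\log(8\Pi/\delta)/M$. With probability at least $1-\delta$, every set $S$ in the family satisfies $\mu(S)\le2\hat\mu(S)+\tau$ and $\hat\mu(S)\le2\mu(S)+\tau$.*

**Lemma C.2** (Freedman, 1975). *Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le b$, whose conditional variances sum to at most $V$ almost surely. With probability at least $1-\delta$,*
$$\Big|\sum_tX_t\Big|\le\sqrt{2V\log(2/\delta)}+b\log(2/\delta).$$

**Lemma C.3.** *Let $Z_1,\dots,Z_T\in\{0,1\}$ be adapted, with conditional means $z_t$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_tZ_t\le2\sum_tz_t+\log(1/\delta),\qquad \sum_tz_t\le2\sum_tZ_t+2\log(1/\delta).$$

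*Proof.* Both $\exp\sum_t(Z_t-2z_t)$ and $\exp\sum_t(z_t/2-Z_t)$ have expectation at most one. Apply Markov's inequality. ∎

**Lemma C.4** (VC inequality; see Boucheron, Bousquet and Lugosi, 2005, Section 3). *For a class of VC dimension $d$ and $Q$ i.i.d. examples, with probability at least $1-\delta$ all empirical risks are within $O\big(\sqrt{(d+\log(1/\delta))/Q}\big)$ of the true risks.*

**Lemma C.5** (Hanneke and Yang, 2015). *For every $\mu$, $h^*\in\mathcal H$ and $r\in(0,1]$, $\theta(r)\le\min\{\mathfrak s,1/r\}$.*
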